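# Characterizing When Constant Security-Aware Incentives Are Optimal for Device-to-Device Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who pays mobile users for device-to-device (D2D) computation also pays for the contacts that spread malware. Xu, Chen, Liu and Shen proved a "less is more" theorem for this problem: the best reward solves the attack-free problem subject to an epidemic threshold constraint. Their theorem compares only constant rewards, and it assumes uniform matching and identical security parameters. We study a mean-field susceptible-infected-susceptible model with finitely many device classes, a general contact matrix, and class-dependent infection and recovery rates. Rewards may depend on the class, the time and the history, and the objective is long-run average utility. For an irreducible contact matrix we obtain an exact characterization. A constant reward vector that eliminates the infection is optimal in every market with concave operator profit if and only if the contact matrix is reversible with nonnegative eigenvalues and all recovery rates are equal. The matrix condition holds whenever users are matched uniformly within the cells they visit. Under this condition and concave profit, unequal recovery rates let dynamic rewards gain at most an explicit factor $H\le 1+\ln(\delta_{\max}/\delta_{\min})$. This factor is best possible for every list of recovery rates.

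## I. Introduction

D2D offloading lets a mobile device hand a computation task to an idle neighbor. The neighbor spends energy on the task, so the operator must reward it. The neighbor may also catch malware from the requester, stop serving, and pass the malware on. A reward therefore determines both the supply of service and the speed of an epidemic that destroys this supply.

Xu, Chen, Liu and Shen [1] analyzed this trade-off. Let $A(r)$ be the mean attack-free participation at unit reward $r$, let $b_0$ be the operator's benefit per task, and let $\tau$ be the effective infection rate. Their main result [1, Theorem 2] reduces the choice of a constant reward under attack to

$$\max_r\ (b_0-r)A(r)\qquad\text{s.t.}\qquad \tau A(r)\le 1 .$$

Thus the operator should never buy enough participation to make the infection persistent. Localized interactions and heterogeneous security technologies are left as future work in [1]. The restriction to constant rewards also matters. An operator can rotate its offers among groups of users, or alternate bursts of work with pauses in which devices recover. A steady-state analysis does not evaluate such mechanisms.

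In this paper we determine when the reduction survives all three extensions together. We use a mean-field model in which every device class initially contains some infected users. The operator can distinguish classes, but not the preferences of users within a class. A market is called *regular* if the attack-free profit from each class is concave in the quantity bought. Our contributions are the following.

(1) For every contact matrix and all security parameters, the reduction holds among mechanisms whose effective participation converges, with a spectral radius in the constraint (Theorem 2(a)). The one-class case contains the theorem of [1], without its assumption that participation increases with the reward.

(2) Call a contact matrix *assortative* if it is reversible and has nonnegative eigenvalues. For such a matrix and equal recovery rates, the time-averaged effective participation of every dynamic mechanism obeys the static threshold, up to an error $O(1/T)$ at horizon $T$ (Theorem 1). In a regular market, a constant reward vector is then optimal among all dynamic mechanisms. In other markets the exact value is obtained by taking concave envelopes (Theorem 2(c)).

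(3) Both conditions are necessary. If an irreducible contact matrix is not assortative, or if its classes have unequal recovery rates, then periodic rewards strictly beat the constant optimum in some regular market (Theorem 3).

(4) For assortative matrices and regular markets, dynamic rewards gain at most the factor $H=\sum_j(1-d_{j-1}/d_j)$, where $d_1<d_2<\cdots$ are the distinct recovery rates and $d_0=0$. The factor is tight even with uniform matching and a common effective infection rate (Theorems 2(b) and 4).

Section II discusses earlier work and Section III gives the model. Sections IV and V analyze the users and the epidemic. Section VI solves the operator's problem, Section VII gives examples, and Section VIII concludes.

## II. Related Work

The contracts, the attack model and the notion of effective participation come from [1]. Later work on D2D offloading models the operator and the attacker as players in a differential game [2], [3]. Dynamic incentives against epidemics have also been studied as Stackelberg mean field games [4]. We ask instead on which networks time dependence has any long-run value. To our knowledge this has not been characterized.

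The multi-group SIS model goes back to Lajmanovich and Yorke [5], and our cell model is a residence-time model as in [6]. Delmas, Dronnier and Zitt [7] showed that the susceptible population at the maximal endemic equilibrium is critical. Theorem 2(a) is an economic form of that observation, and it is the easy part of this paper. Convexity of the reproduction number for symmetrizable matrices with nonnegative spectrum is also known; see [8], [9]. Convexity compares static policies and does not control the transients that a dynamic mechanism creates.

Time dependence is known to help in some models. Sheffield [10] showed that oscillating policies permit more activity than constant ones in a linearized SEIR model. In his multi-group version, transmission between groups does not depend on the controls. Ely, Galeotti and Steiner [11] studied the rotation of groups.

For periodic cooperative linear systems, the growth rate is at least that of the averaged system when only the diagonal varies [12]. If off-diagonal entries vary, the general bound uses their geometric means [13], which vanish for on-off schedules. Arithmetic means can be used when the coefficient matrix is symmetric at all times; see [14]. In our problem each control multiplies a whole row, so the coefficient matrix is not symmetric. The symmetric theory can still be applied if the symmetrized contact matrix equals $FF^{\mathsf T}$ with $F\ge0$. Proposition 6 needs no such factorization, and this is what makes our sufficient condition meet the necessary one. It is related to Golden–Thompson inequalities, whose general many-factor form [15] involves complex powers of the factors.

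Our converse follows the idea of second-order tests in singular and periodic control [16], [17]. The use of concave envelopes is analogous to ironing in auction design [18].

## III. System Model

Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\rho(\cdot)$ is the spectral radius. We use standard Perron–Frobenius theory [19].

### A. Network Model

A continuum of user equipments (UEs) is divided into $K$ *classes*. Class $k$ has mass $w_k>0$, where $\sum_kw_k=1$. It has infection probability $\beta_k\in(0,1]$ and recovery rate $\delta_k>0$. Put $\tau_k=\beta_k/\delta_k$ and $D=\operatorname{diag}(\delta_k)$. A request served by class $k$ comes from class $l$ with probability $P_{kl}$, where $P$ is a fixed row-stochastic matrix. We call $(w,P,\beta,\delta)$ the *network*.

**Definition 1.** $P$ is *assortative* if $\operatorname{diag}(\pi)P$ is symmetric and positive semidefinite for some vector $\pi>0$.

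Uniform matching, $P_{kl}=w_l$, is assortative. More generally, suppose that class $k$ spends a fraction $f_{kj}$ of its time in cell $j$, and that matching is uniform within each cell. With $N_j=\sum_lw_lf_{lj}>0$,

$$w_kP_{kl}=\sum_j\frac{(w_kf_{kj})(w_lf_{lj})}{N_j}.$$

This is a Gram matrix, so $P$ is assortative however localized the mobility is.

### B. Incentive Mechanism

Class $k$ consists of finitely many private *types* $i\in I_k$, with proportions $p_i>0$ that sum to one. At time $t$ the operator offers the whole class a unit reward $r_k(t)\in[0,b_0]$. Payments are capped at $R_{\max}\in(0,\infty)$. A type $i$ UE that serves at rate $a\ge0$ has utility rate

$$u_i(a,r)=v_i(\min\{ra,R_{\max}\})-c_ia .$$

**Assumption 1.** Each $v_i$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, with $v_i(0)=0$. Each $c_i$ is positive.

We call $b_0$, $R_{\max}$ and the types together the *market*.

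### C. Attack Model

Let $z_i(t)\in[0,1]$ be the compromised fraction of type $i$, and let $\theta_k=\sum_{i\in I_k}p_iz_i$. Throughout, we assume

$$\theta_{\min}:=\min_k\theta_k(0)>0 .$$

Compromised UEs make requests but do not serve. If normal UEs of type $i\in I_k$ participate at level $a_i(t)$, then

$$\dot z_i=\beta_k(1-z_i)a_i\,(P\theta)_k-\delta_kz_i. \tag{1}$$

The *effective participation* of class $k$ is $x_k=\sum_{i\in I_k}p_i(1-z_i)a_i$. Averaging (1) over the class gives

$$\dot\theta_k=\beta_kx_k(P\theta)_k-\delta_k\theta_k. \tag{2}$$

The reproduction number of a vector $x\ge0$ is

$$\mathcal R(x)=\rho\big(\operatorname{diag}(\tau_kx_k)P\big).$$

It is continuous, nondecreasing and positively homogeneous.

**Assumption 2.** For $i\in I_k$, the level $a_i(t)$ maximizes $u_i(a,r_k(t))-\lambda_i(t)a$ over $a\ge0$. The *risk premium* $\lambda_i(t)\ge0$ is measurable, and $\lambda_i(t)\to0$ if $\theta(t)\to0$.

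Proposition 2 shows that the foresighted users of [1] satisfy this assumption.

### D. Problem Formulation

An *outcome* consists of measurable rewards and premia, together with a solution of (1) that satisfies Assumption 2. We do not restrict how the rewards are generated, so feedback and history-dependent mechanisms are included. The operator's average utility up to time $T$, and its optimal long-run value, are

$$U_T=\frac1T\int_0^T\sum_kw_k\big(b_0-r_k(t)\big)x_k(t)\,dt,\qquad U^{\rm dyn}=\sup_{\text{outcomes}}\ \limsup_{T\to\infty}U_T .$$

Our upper bounds hold for every outcome. Our lower bounds use reward schedules fixed in advance, and they hold for every response allowed by Assumption 2. No result depends on a selection among equilibria.

## IV. Individual Participation Incentives

### A. Response to Rewards and Risk

**Proposition 1.** *For $r\in[0,b_0]$ and $\lambda\ge0$, the function $u_i(a,r)-\lambda a$ has a unique maximizer $\alpha_i(r,\lambda)$. This maximizer is continuous in $(r,\lambda)$, and*

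$$\alpha_i(0,\lambda)=0,\qquad r\,\alpha_i(r,\lambda)\le R_{\max},\qquad \alpha_i(r,\lambda)\le\alpha_i(r,0).$$

*Proof.* For $r=0$ the objective is strictly decreasing. For $r>0$ it is strictly concave on $[0,R_{\max}/r]$ and strictly decreasing afterwards. This gives uniqueness and the first two relations. The objective vanishes at $a=0$, so its maximizer lies in the fixed interval $[0,v_i(R_{\max})/c_i]$. The maximum theorem then gives continuity. Adding the optimality inequalities at $\lambda$ and at $0$ gives $\lambda(\alpha_i(r,\lambda)-\alpha_i(r,0))\le0$. ∎

Write $a_i^{\rm AF}(r)=\alpha_i(r,0)$ for the attack-free level. The attack-free supply of class $k$ is $A_k(r)=\sum_{i\in I_k}p_ia_i^{\rm AF}(r)$. It need not be monotone.

**Proposition 2.** *Let $\gamma_i\ge0$ be a discount rate and $q_i\ge0$ a recovery cost. Suppose that each type $i\in I_k$ maximizes the foresighted utility of [1],*

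$$\frac{(\gamma_i+\delta_k)u_i(a,r_k)-\beta_k\varphi\,q_ia}{\gamma_i+\delta_k+\beta_k\varphi\,a},$$

*where $\varphi$ is the current risk $(P\theta(t))_k$, or its limit when that exists. Then Assumption 2 holds.*

*Proof.* Let $a^*$ be a maximizer and $V$ the maximum, so that $0\le V\le v_i(R_{\max})$. Clearing the denominator gives

$$u_i(a,r_k)-\frac{\beta_k\varphi\,(q_i+V)}{\gamma_i+\delta_k}\,a\le V$$

for all $a$, with equality at $a^*$. The fraction multiplying $a$ is a nonnegative premium, and it tends to zero with $\varphi$. ∎

### B. The Cost of Effective Participation

Let $X_k=\max_{[0,b_0]}A_k$ and $\mathcal X=\prod_k[0,X_k]$. For $x\in[0,X_k]$, define the least reward that buys $x$ and the resulting profit:

$$\ell_k(x)=\min\{r\in[0,b_0]:A_k(r)\ge x\},\qquad g_k(x)=(b_0-\ell_k(x))\,x .$$

**Proposition 3.** *We have $A_k(\ell_k(x))=x$. The function $g_k$ is nonnegative and upper semicontinuous, and $g_k(sx)\ge sg_k(x)$ for $s\in[0,1]$. In every outcome,*

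$$x_k(t)\le A_k(r_k(t)),\qquad (b_0-r_k(t))\,x_k(t)\le g_k(x_k(t)). \tag{3}$$

*Proof.* The first claim holds because $A_k$ is continuous and $A_k(0)=0$. The sublevel sets $\{x:\ell_k(x)\le r\}$ are the closed intervals $[0,\max_{[0,r]}A_k]$. Hence $\ell_k$ is nondecreasing and lower semicontinuous, which gives the claims about $g_k$. Proposition 1 gives $x_k\le A_k(r_k)$, and therefore $r_k\ge\ell_k(x_k)$. ∎

The market is *regular* if every $g_k$ is concave. For example, suppose that a class has one type, with $v(y)=\sqrt y$ and cost $c$. Then $A_k(r)=\min\{r/(4c^2),R_{\max}/r\}$, and

$$g_k(x)=(b_0-4c^2x)x,\qquad X_k=\min\Big\{\frac{b_0}{4c^2},\frac{\sqrt{R_{\max}}}{2c}\Big\}. \tag{4}$$

In general, let $\hat g_k$ be the least concave majorant of $g_k$. Its graph is the upper boundary of the convex hull of the compact set $\{(x,y):0\le x\le X_k,\ 0\le y\le g_k(x)\}$. Thus $\hat g_k$ is continuous and $\hat g_k(0)=0$. Each point of its graph is a convex combination of at most two points of the graph of $g_k$.

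## V. Interdependent Security Risks

### A. Rewards That Eliminate the Attack

**Definition 2.** A piecewise continuous schedule $\tilde x(t)\in\mathcal X$ with period $T_0$ is *sustainable* if some positive absolutely continuous function $\xi$ on $[0,T_0]$ satisfies

$$\dot\xi_k\ge\beta_k\tilde x_k(P\xi)_k-\delta_k\xi_k\quad\text{for all }k,\qquad \xi(T_0)\le\xi(0).$$

We write $\langle\cdot\rangle$ for the mean over one period.

**Proposition 4.** *The following statements hold for every response of the users.*

*(a) If the rewards $r_k$ are constant and $\mathcal R\big((A_k(r_k))_k\big)\le1$, then $\theta(t)\to0$ and $x_k(t)\to A_k(r_k)$.*

*(b) If $\tilde x$ is sustainable and $0<s<1$, then the rewards $r_k(t)=\ell_k(s\tilde x_k(t))$ give $\theta(t)\to0$ and $\liminf_T U_T\ge s\langle\sum_kw_kg_k(\tilde x_k)\rangle$. In particular, $U^{\rm dyn}\ge\langle\sum_kw_kg_k(\tilde x_k)\rangle$.*

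*Proof.* (a) Put $\bar z_i=\limsup_t z_i(t)$ and $\bar\theta_k=\sum_{i\in I_k}p_i\bar z_i$. For each $\varepsilon>0$, eventually $(P\theta)_k\le(P\bar\theta)_k+\varepsilon$. Scalar comparison in (1), followed by $\varepsilon\to0$, gives

$$\bar z_i\le\tau_k(1-\bar z_i)\,a_i^{\rm AF}(r_k)\,(P\bar\theta)_k .$$

If $\bar z_i>0$, dropping the factor $1-\bar z_i$ makes the inequality strict. Hence $\bar\theta_k<\tau_kA_k(r_k)(P\bar\theta)_k$ whenever $\bar\theta_k>0$. If $\bar\theta\ne0$, it follows that $\operatorname{diag}(\tau_kA_k(r_k))P\bar\theta\ge(1+\varepsilon')\bar\theta$ for some $\varepsilon'>0$. This contradicts $\mathcal R\le1$. Thus $\theta\to0$, the premia vanish, and Proposition 1 gives $x_k\to A_k(r_k)$.

(b) Extend $\xi$ periodically. It is bounded away from zero and has only upward jumps. By (3), $x\le s\tilde x$. Let $C=\max_k\limsup_t\theta_k/\xi_k<\infty$, and take $C'>C$. Eventually $\theta\le C'\xi$, and then

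$$\frac d{dt}(\theta_k-sC'\xi_k)\le-\delta_k(\theta_k-sC'\xi_k).$$

The jumps of $\theta_k-sC'\xi_k$ are downward, so its limit superior is at most zero. Therefore $C\le sC'$ for every $C'>C$, and so $C=0$.

The premia now vanish. Uniform continuity of $\alpha_i$ on $[0,b_0]\times[0,1]$ gives $x(t)-s\tilde x(t)\to0$. Finally, $g_k(s\tilde x_k)\ge sg_k(\tilde x_k)$. ∎

### B. Attack under Convergent Participation

**Proposition 5.** *If $x(t)\to x^\infty$ in an outcome, then $\mathcal R(x^\infty)\le1$.*

*Proof.* Otherwise choose $s\in(0,1)$ with $\kappa:=s\mathcal R(x^\infty)-1>0$. Eventually $x(t)\ge sx^\infty$. Let $\eta\ge0$ be a left Perron vector of $\operatorname{diag}(\tau_kx_k^\infty)P$, and put $V=\sum_k\eta_k\theta_k/\delta_k$. Since $\theta_k(t)\ge\theta_k(0)e^{-\delta_kt}$, we have $V>0$. By (2), eventually

$$\dot V\ge\kappa\,\eta^{\mathsf T}\theta\ge\kappa\,(\min_k\delta_k)\,V .$$

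This contradicts $\theta\le\mathbf 1$. ∎

### C. Attack under Arbitrary Participation

Without convergence, the Perron vector moves with the rewards and the last argument fails. The next inequality replaces it, and it is the main technical step of the paper. The proof sorts new infections by the level of exposure at which they occur. It then estimates a single quadratic form from below and from above.

**Proposition 6.** *Let $B$ be a symmetric positive semidefinite matrix with nonnegative entries. Let $y(t)\ge0$ be integrable on $[0,T]$. Let $\Theta(t)>0$ be absolutely continuous, with $\dot\Theta_k\ge y_k(B\Theta)_k$ almost everywhere for all $k$. Then*

$$\rho\Big(\operatorname{diag}\Big(\int_0^Ty_k\,dt\Big)B\Big)\le\ln\max_k\frac{\Theta_k(T)}{\Theta_k(0)} .$$

*Proof.* The function $\Theta$ is nondecreasing, so the right side is nonnegative. We may assume $B\neq0$. We may also delete the zero rows and columns of $B$, since this preserves the hypotheses and the left side and does not increase the right side.

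*Step 1: periodic extension.* Fix $\mu>\max_k\Theta_k(T)/\Theta_k(0)$, so that $\mu>1$. Extend $\Theta$ affinely on $[T,T+1]$ so that $\Theta(T+1)=\mu\Theta(0)$. Then extend it to $\mathbb R$ by $\Theta(t+T+1)=\mu\Theta(t)$. The extension is nondecreasing and locally absolutely continuous, and it tends to $0$ at $-\infty$. Put

$$\Phi=B\Theta>0,\qquad Y_k=\int_0^{T+1}\frac{\dot\Theta_k}{\Phi_k}\,dt .$$

Then $Y_k>0$ and $Y_k\ge\int_0^Ty_k\,dt$. It suffices to prove that $\rho_0:=\rho(\operatorname{diag}(Y)B)$ is at most $\ln\mu$. We may assume $\rho_0>0$.

Let $\eta\ge0$ be a right Perron vector of $\operatorname{diag}(Y)B$, and put $\psi=B\eta$. Then $Y_k\psi_k=\rho_0\eta_k$, so $\eta^{\mathsf T}B\eta=\rho_0\sum_k\eta_k^2/Y_k>0$. After scaling $\eta$,

$$\eta^{\mathsf T}B\eta=1,\qquad \sum_kY_k\psi_k^2=\rho_0. \tag{5}$$

*Step 2: exposure levels.* For $s>0$ define

$$J_k(s)=\{t\in\mathbb R:\Phi_k(t)\le s\psi_k\},\qquad n_k(s)=\int_{J_k(s)}\dot\Theta_k\,dt,$$

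$$m(s)=\psi^{\mathsf T}n(s),\qquad M(s)=\int_0^sm(\sigma)\,d\sigma .$$

These quantities are finite because $\Phi_k(t)\to\infty$ as $t\to\infty$. If $\psi_k=0$, then $J_k(s)$ is empty. Shifting time by $T+1$ shows that

$$m(\mu s)=\mu\,m(s),\qquad M(\mu s)=\mu^2M(s). \tag{6}$$

The function $m$ is the distribution function of the measure $dm$ on $(0,\infty)$ given by

$$\int f\,dm=\sum_{k:\psi_k>0}\int_{\mathbb R}f\Big(\frac{\Phi_k(t)}{\psi_k}\Big)\psi_k\dot\Theta_k(t)\,dt,\qquad f\ge0. \tag{7}$$

For $\psi_k>0$, the translates of $\{t:1<\Phi_k(t)/\psi_k\le\mu\}$ by multiples of $T+1$ partition $\mathbb R$. Also, $\dot\Theta_k/\Phi_k$ has period $T+1$. Hence (7) and (5) give

$$\int_{(1,\mu]}\frac{dm(s)}s=\sum_kY_k\psi_k^2=\rho_0. \tag{8}$$

*Step 3: two estimates.* Since $B$ is positive semidefinite, the Cauchy–Schwarz inequality and (5) give

$$m(s)^2=(\eta^{\mathsf T}Bn(s))^2\le n(s)^{\mathsf T}Bn(s).$$

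For an upper bound, write the quadratic form as a double integral and split it according to which time is later. Symmetry and nonnegativity of $B$ give

$$\begin{aligned}
n(s)^{\mathsf T}Bn(s)&=2\sum_k\int_{J_k(s)}\dot\Theta_k(t)\sum_lB_{kl}\int_{J_l(s)\cap(-\infty,t)}\dot\Theta_l(t')\,dt'\,dt\\
&\le2\sum_k\int_{J_k(s)}\dot\Theta_k(t)\,\Phi_k(t)\,dt\\
&=2\int_{(0,s]}\sigma\,dm(\sigma)=2s\,m(s)-2M(s).
\end{aligned}$$

Combining the two estimates,

$$2M(s)\le2s\,m(s)-m(s)^2\le s^2. \tag{9}$$

*Step 4: conclusion.* Integrate (8) by parts twice. The boundary terms cancel by (6). Then (9) gives

$$\rho_0=\int_1^\mu\frac{m(s)}{s^2}\,ds=\int_1^\mu\frac{2M(s)}{s^3}\,ds\le\ln\mu. \qquad ∎$$

Let $d_1<\dots<d_L$ be the distinct recovery rates, put $d_0=0$, and define

$$H=\sum_{j=1}^L\Big(1-\frac{d_{j-1}}{d_j}\Big).$$

Since $1-1/y\le\ln y$, we have $1\le H\le\min\{L,\,1+\ln(d_L/d_1)\}$. Moreover, $H=1$ exactly when all recovery rates are equal.

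**Theorem 1.** *Let $P$ be assortative. In every outcome and for every $T>0$, the average $\bar x(T)=T^{-1}\int_0^Tx(t)\,dt$ satisfies*

$$\mathcal R(\bar x(T))\le H+\varepsilon_T,\qquad \varepsilon_T=\frac{\ln(1/\theta_{\min})}{d_1T}.$$

*Proof.* Let $B=\operatorname{diag}(\pi)P$ be as in Definition 1. For $y\ge0$,

$$\rho(\operatorname{diag}(y)P)=\lambda_{\max}\big(B^{1/2}\operatorname{diag}(y_k/\pi_k)B^{1/2}\big).$$

So this function of $y$ is subadditive and positively homogeneous.

Let $S_j=\{k:\delta_k\le d_j\}$. For $k\in S_j$ put $\Theta_k=e^{d_jt}\theta_k$. By (2),

$$\dot\Theta_k\ge\frac{\beta_kx_k}{\pi_k}\sum_{l\in S_j}B_{kl}\Theta_l,\qquad \frac{\Theta_k(T)}{\Theta_k(0)}\le\frac{e^{d_jT}}{\theta_{\min}} .$$

Apply Proposition 6 to the principal submatrix of $B$ on $S_j$. Let $y^{(j)}_k=\beta_k\bar x_k(T)$ for $k\in S_j$, and let $y_k^{(j)}=0$ otherwise. We obtain

$$\rho(\operatorname{diag}(y^{(j)})P)\le d_j+d_1\varepsilon_T .$$

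With the convention $1/d_{L+1}=0$, we have $\tau_k\bar x_k(T)=\sum_j(1/d_j-1/d_{j+1})\,y_k^{(j)}$. Subadditivity now gives

$$\mathcal R(\bar x(T))\le\sum_{j=1}^L\Big(\frac1{d_j}-\frac1{d_{j+1}}\Big)(d_j+d_1\varepsilon_T)=H+\varepsilon_T. \qquad ∎$$

On an assortative network with equal recovery rates, the epidemic threshold therefore limits the average service delivered. Neither the timing of rewards nor the tolerance of infection lets the operator exceed it in the long run.

## VI. Optimal Reward Mechanism Design

### A. Reduction to the Attack-Free Problem

The network version of the constrained problem in [1] is

$$U^{\rm con}=\max_{r\in[0,b_0]^K}\ \sum_kw_k(b_0-r_k)A_k(r_k)\qquad\text{s.t.}\qquad\mathcal R\big((A_k(r_k))_k\big)\le1. \tag{10}$$

The maximum exists by compactness. By Proposition 3,

$$U^{\rm con}=\max\Big\{\sum_kw_kg_k(x_k):x\in\mathcal X,\ \mathcal R(x)\le1\Big\}. \tag{11}$$

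For $h>0$ define

$$\hat U(h)=\max\Big\{\sum_kw_k\hat g_k(x_k):x\in\mathcal X,\ \mathcal R(x)\le h\Big\}.$$

For assortative $P$ this is a convex program. In a regular market, $\hat U(1)=U^{\rm con}$. Scaling $x$ and using the concavity of $\hat g_k$ shows that

$$\hat U(h')\le(h'/h)\,\hat U(h)\qquad\text{for }h'\ge h. \tag{12}$$

**Theorem 2.**

*(a) On every network, a constant reward vector solving (10) gives $\theta(t)\to0$ and $U_T\to U^{\rm con}$. Every outcome in which $x(t)$ converges has $\limsup_TU_T\le U^{\rm con}$.*

*(b) If $P$ is assortative, then every outcome satisfies $U_T\le(1+\varepsilon_T/H)\,\hat U(H)$, and*

$$\hat U(1)\le U^{\rm dyn}\le\hat U(H)\le H\,\hat U(1).$$

*(c) If $P$ is assortative and all recovery rates are equal, then $U^{\rm dyn}=\hat U(1)$. If the market is also regular, then a constant solution of (10) is optimal among all dynamic mechanisms.*

*Proof.* (a) The first claim follows from Proposition 4(a). If $x(t)\to x^\infty$, then (3) and upper semicontinuity give $\limsup_TU_T\le\sum_kw_kg_k(x^\infty_k)$. By Proposition 5, $x^\infty$ is feasible in (11).

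(b) By (3), Jensen's inequality and Theorem 1,

$$U_T\le\frac1T\int_0^T\sum_kw_kg_k(x_k(t))\,dt\le\sum_kw_k\hat g_k(\bar x_k(T))\le\hat U(H+\varepsilon_T). \tag{13}$$

Together with (12), this proves all the upper bounds.

For the lower bound, let $\hat x$ attain $\hat U(1)$. Choose a step function $x^0(t)\in\mathcal X$ of period $1$ such that $\langle x_k^0\rangle=\hat x_k$ and $\langle g_k(x_k^0)\rangle=\hat g_k(\hat x_k)$ for every $k$. Fix $s\in(0,1)$. Since $\mathcal R(s\hat x)<1$, the vector

$$\xi^0=\big(I-\operatorname{diag}(s\tau_k\hat x_k)P\big)^{-1}\mathbf 1$$

is positive. It satisfies $(\operatorname{diag}(s\beta_k\hat x_k)P-D)\xi^0=-D\mathbf 1$.

Put $\tilde x(t)=sx^0(t/T_0)$, and solve $\dot\xi=(\operatorname{diag}(\beta_k\tilde x_k)P-D)\xi$ with $\xi(0)=\xi^0$. As $T_0\to0$,

$$\xi(T_0)=\xi^0-T_0D\mathbf 1+O(T_0^2).$$

Hence $\tilde x$ is sustainable for small $T_0$. Propositions 3 and 4(b) give $U^{\rm dyn}\ge s\hat U(1)$. Now let $s\to1$.

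(c) Here $H=1$, so the claims follow from (a) and (b). ∎

For $K=1$, the constraint in (10) is $\tau A(r)\le1$, and part (a) recovers [1, Theorem 2]. Part (c) shows that, in a regular market, the reward found there cannot be improved by any dynamic mechanism. It gives the same conclusion for every cell-based mobility pattern and arbitrary $\beta_k$, provided the recovery rate is common. In that setting, sustained infection is strictly suboptimal.

**Corollary 1.** *Let $P$ be assortative and let all recovery rates be equal. If an outcome has $U_T\to U^{\rm dyn}$, then $T^{-1}\int_0^T\theta(t)\,dt\to0$.*

*Proof.* Call a nonnegative function *negligible* if its average over $[0,T]$ tends to zero. Both ends of (13) tend to $\hat U(1)$. Hence the overpayment $x_k(r_k-\ell_k(x_k))$ is negligible.

By uniform continuity, for each $\varepsilon>0$ there is $C$ such that $|A_k(r)-A_k(r')|\le\varepsilon+C|r-r'|$ on $[0,b_0]$. Taking $r=r_k$ and $r'=\ell_k(x_k)$ shows that $x_k(A_k(r_k)-x_k)$ is negligible.

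For $i\in I_k$ we have $x_k\ge p_i(1-z_i)a_i$ and $A_k(r_k)-x_k\ge p_iz_ia_i$. So $z_i(1-z_i)a_i^2$ is negligible. By the Cauchy–Schwarz inequality, so is $z_i(1-z_i)a_i$. Finally, (1) gives

$$\delta_kz_i^2\le\beta_kz_i(1-z_i)a_i-\tfrac12\tfrac d{dt}z_i^2 .$$

Thus $z_i^2$ is negligible, and hence so is $z_i$. ∎

### B. Networks on Which Constant Rewards Suffice

We now show that the hypotheses on the network in Theorem 2(c) cannot be weakened.

**Theorem 3.** *Fix a network $(w,P,\beta,\delta)$ with $P$ irreducible. The following are equivalent.*

*(i) $U^{\rm dyn}=U^{\rm con}$ in every regular market.*

*(ii) $P$ is assortative and all recovery rates are equal.*

*If (ii) fails, then a periodic reward schedule earns more than $U^{\rm con}$ in some regular market with one type per class.*

*Proof.* Theorem 2(c) shows that (ii) implies (i). For the converse, use the variables $y_k=\beta_kx_k$. For $y>0$, let $\Lambda(y)$ be the rightmost eigenvalue of $\operatorname{diag}(y)P-D$. It is real and simple, has positive left and right eigenvectors, and is smooth in $y$. If $\mathcal R(x)\le1$, then the positive Perron vector $\xi$ of $D^{-1}\operatorname{diag}(y)P$ satisfies $(\operatorname{diag}(y)P-D)\xi\le0$, so $\Lambda(y)\le0$.

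We work near the point $y=\delta=(\delta_k)_k$. There the matrix is $D(P-I)$, with right eigenvector $\mathbf 1$, so $\Lambda=0$ and $\mathcal R=1$. Let $\nu>0$ be the left eigenvector, normalized so that

$$\nu^{\mathsf T}D(P-I)=0,\qquad \nu^{\mathsf T}\mathbf 1=1. \tag{14}$$

First-order perturbation gives $\partial_k\Lambda(\delta)=\nu_k(P\mathbf 1)_k=\nu_k$. Writing $Q=\nabla^2\Lambda(\delta)$, we have

$$\Lambda(\delta+h)=\nu^{\mathsf T}h+\tfrac12h^{\mathsf T}Qh+O(|h|^3). \tag{15}$$

*Step 1: a family of markets.* Let $E=\operatorname{diag}(E_k)$ have positive diagonal, and let $N>0$. Define

$$G_k(\delta_k+h_k)=C_k+\nu_kh_k-\tfrac12E_kh_k^2-Nh_k^4,\qquad G(y)=\sum_kG_k(y_k),$$

where $C_k$ is chosen so that $G_k(0)=0$. We construct a regular market in which $w_kg_k(x)=G_k(\beta_kx)$ and $\beta_kX_k>\delta_k$.

Put $f_k(x)=G_k(\beta_kx)/w_k$, and choose $b_0>\max_kf_k'(0)$. Since $f_k$ is a strictly concave quartic with $f_k(0)=0$, the function $\tilde\ell_k(x)=b_0-f_k(x)/x$ increases strictly on $[0,\infty)$ from a positive value to infinity. Let $X_k$ solve $\tilde\ell_k(X_k)=b_0$. Then $X_k>\delta_k/\beta_k$, because $f_k$ is strictly increasing on $[0,\delta_k/\beta_k]$.

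Set $R_{\max}=b_0\max_kX_k$. Give class $k$ a single type, with cost $1$ and valuation defined by

$$v_k(0)=0,\qquad v_k'\big(x\tilde\ell_k(x)\big)=1/\tilde\ell_k(x)\quad(x\ge0).$$

The derivative $v_k'$ is positive and strictly decreasing, so Assumption 1 holds. At $r=\tilde\ell_k(x)$ with $x\le X_k$, the first-order condition $rv_k'(ra)=1$ gives $a=x$, and the payment respects the cap. At $r<\tilde\ell_k(0)$ the user chooses $0$. Thus $g_k=f_k$ on $[0,X_k]$, as required.

*Step 2: the constant optimum.* Suppose that $Q+E$ is positive definite on $\nu^\perp$. We claim that $U^{\rm con}=G(\delta)$ for all large $N$.

First, there is $\epsilon_0>0$ such that $|h|<\epsilon_0$ and $\Lambda(\delta+h)\le0$ imply $\nu^{\mathsf T}h\le\frac12h^{\mathsf T}Eh$. If not, (15) gives a sequence of nonzero $h\to0$ along which

$$\tfrac12h^{\mathsf T}Eh<\nu^{\mathsf T}h\le-\tfrac12h^{\mathsf T}Qh+O(|h|^3).$$

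A limit point $e$ of $h/|h|$ then lies in $\nu^\perp$ and satisfies $e^{\mathsf T}(Q+E)e\le0$, a contradiction.

So $G(\delta+h)\le G(\delta)$ at all feasible points with $|h|<\epsilon_0$. For $|h|\ge\epsilon_0$ and $N>K|\nu|/\epsilon_0^3$,

$$G(\delta+h)-G(\delta)\le|\nu||h|-N|h|^4/K<0 .$$

Since $y=\delta$ is feasible, the claim follows from (11).

*Step 3: if $Q$ is not positive semidefinite, slow alternation wins.* We first find $E$ and $h$ such that $Q+E$ is positive definite on $\nu^\perp$, while $h^{\mathsf T}(Q+E)h<0$.

Let $S$ be a minimal index set for which the principal submatrix $Q_S$ is not positive semidefinite. By minimality, an eigenvector of $Q_S$ with negative eigenvalue has no zero entry. Perturb it to obtain $h\in\mathbb R^S$ with $\nu_S^{\mathsf T}h\ne0$ and $h_k(Q_Sh)_k<0$ for all $k\in S$. Put $E^0_k=-(Q_Sh)_k/h_k>0$.

The matrix $Q_S+\operatorname{diag}(E^0_k)$ annihilates $h$, and its proper principal submatrices are positive definite. Every vector in $\mathbb R^S$ is a multiple of $h$ plus a vector with a zero coordinate. So this matrix is positive semidefinite with kernel $\mathbb Rh$. In particular, it is positive definite on $\nu_S^\perp$.

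For $k\in S$, take $E_k>0$ slightly smaller than $E^0_k$. This preserves definiteness on $\nu_S^\perp$ and makes the quadratic form negative at $h$. For $k\notin S$, take $E_k$ large. Then $Q+E$ is positive definite on $\nu^\perp$. Indeed, violating unit vectors would otherwise accumulate, as these entries tend to infinity, at a violating unit vector supported on $S$. Finally, extend $h$ by zero outside $S$.

Take the market given by Steps 1 and 2. Choose $\kappa$ with $\frac12h^{\mathsf T}Eh<\kappa<-\frac12h^{\mathsf T}Qh$, and put

$$y^\pm=\delta\pm\varepsilon h+\varepsilon^2\kappa\mathbf 1 .$$

For small $\varepsilon>0$ these vectors are positive and correspond to points of $\mathcal X$. Moreover,

$$\tfrac12\big(G(y^+)+G(y^-)\big)-G(\delta)=\varepsilon^2\big(\kappa-\tfrac12h^{\mathsf T}Eh\big)+O(\varepsilon^3)>0,$$

$$\tfrac12\big(\Lambda(y^+)+\Lambda(y^-)\big)=\varepsilon^2\big(\kappa+\tfrac12h^{\mathsf T}Qh\big)+O(\varepsilon^3)<0 .$$

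Let $\xi^\pm>0$ be the corresponding right eigenvectors, and choose $C$ with $\xi^\pm\le C\xi^\mp$. Apply $y^+$ and then $y^-$, each for time $T_1$. The linear equation $\dot\xi=(\operatorname{diag}(y)P-D)\xi$ preserves order. Hence its solution from $\xi^+$ satisfies

$$\xi(2T_1)\le C^2e^{T_1(\Lambda(y^+)+\Lambda(y^-))}\xi^+\le\xi^+$$

for large $T_1$. The schedule is sustainable. By Proposition 4(b), periodic rewards earn more than $G(\delta)=U^{\rm con}$.

*Step 4: if $Q$ is positive semidefinite but $\operatorname{diag}(\nu)P$ is not symmetric, fast rotation wins.* Choose $k\ne l$ with $\Delta=\nu_kP_{kl}-\nu_lP_{lk}>0$. Let $\zeta(s)=e_k\cos s+e_l\sin s$, where $e_k,e_l$ are coordinate vectors. Define

$$\xi(t)=\mathbf 1+\varepsilon\zeta(\omega t),\qquad y_j(t)=\frac{\dot\xi_j+\delta_j\xi_j}{(P\xi)_j},\qquad h(t)=y(t)-\delta .$$

For fixed $\omega$ we have $h=O(\varepsilon)$. So for small $\varepsilon$ the schedule $\tilde x_j=y_j/\beta_j$ lies in $\mathcal X$, and it is sustainable by construction. In the expansion of $h$, the terms of order $\varepsilon$ have mean zero, and

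$$\langle\nu^{\mathsf T}h\rangle=\varepsilon^2\sum_j\nu_j\Big\langle\delta_j(P\zeta)_j^2-(\omega\zeta_j'+\delta_j\zeta_j)(P\zeta)_j\Big\rangle+O(\varepsilon^3)=\varepsilon^2\Big(\frac{\omega\Delta}2+C_0\Big)+O(\varepsilon^3).$$

Here $C_0$ does not depend on $\omega$. Fix $\omega$ so large that $\kappa:=\omega\Delta/2+C_0>0$. Then $\langle|h|^2\rangle\le C'\varepsilon^2$ for some $C'>0$ and all small $\varepsilon$.

Take $E=(\kappa/C')I$. The matrix $Q+E$ is positive definite, so Steps 1 and 2 give a regular market with $U^{\rm con}=G(\delta)$. This market does not depend on $\varepsilon$. For small $\varepsilon$,

$$\langle G(y)\rangle-G(\delta)\ge\kappa\varepsilon^2/2+O(\varepsilon^3)>0 .$$

Proposition 4(b) again gives a strictly better periodic reward schedule.

*Step 5: in the remaining case, (ii) holds.* Now $Q$ is positive semidefinite and $\operatorname{diag}(\nu)P$ is symmetric. Symmetry gives $\nu^{\mathsf T}P=\nu^{\mathsf T}$. By (14), $D\nu$ is also a stationary vector of $P$. Irreducibility makes the two vectors proportional, so all $\delta_k$ equal a common value $d$.

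The eigenvalues of $P$ are real. Suppose that $P\psi=\chi\psi$ with $\chi<0$ and $\psi\neq0$ real. Then $\nu^{\mathsf T}\psi=0$. Put

$$y_k=d\,\frac{1+\varepsilon\psi_k}{1+\varepsilon\chi\psi_k}.$$

The positive vector $\mathbf 1+\varepsilon\psi$ lies in the kernel of $\operatorname{diag}(y)P-D$, so $\Lambda(y)=0$. However, $h=y-\delta=O(\varepsilon)$ satisfies

$$\nu^{\mathsf T}h=d\,\varepsilon^2(\chi^2-\chi)\sum_k\nu_k\psi_k^2+O(\varepsilon^3).$$

Since $h^{\mathsf T}Qh\ge0$, (15) gives $\Lambda(y)>0$ for small $\varepsilon\neq0$, a contradiction. Thus $P$ has no negative eigenvalue, and $\operatorname{diag}(\nu)P$ is positive semidefinite. ∎

The two security parameters play different roles. The constant problem (10) sees only the ratios $\beta_k/\delta_k$. Whether its solution is always dynamically optimal depends on the $\delta_k$, and not at all on the $\beta_k$.

### C. The Largest Gain from Unequal Recovery Rates

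By Theorem 2(b), $U^{\rm dyn}\le H\,U^{\rm con}$ for assortative networks and regular markets. No smaller factor works for any list of recovery rates.

**Theorem 4.** *Fix $w$, $\delta$, $b_0>0$ and $R_{\max}$. Let $P_{kl}=w_l$, and let $\beta_k=\tau\delta_k$ for a common $\tau\in(0,1/d_L]$. Let all users have valuation $v(y)=\sqrt y$ and cost $c$. This market is regular, and*

$$\lim_{c\to0}\frac{U^{\rm dyn}}{U^{\rm con}}=H .$$

*Proof.* Regularity follows from (4), so the ratio is at most $H$. Since $\mathcal R(x)=\tau\sum_kw_kx_k$, we have $0<U^{\rm con}\le b_0/\tau$.

For each $j$, choose a class $k_j$ with recovery rate $d_j$. Fix $T_1>(\ln K)/d_1$, and put

$$n_1=d_1T_1-\ln K,\qquad n_j=(d_j-d_{j-1})T_1\quad(j\ge2).$$

Define a schedule of period $L+T_1$ as follows. For $j=1,\dots,L$, only class $k_j$ works during $[j-1,j)$, at level $n_j/(w_{k_j}\beta_{k_j})$. Nobody works during $[L,L+T_1)$. By (4), this schedule lies in $\mathcal X$ when $c$ is small.

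Solve $\dot\xi=(\operatorname{diag}(\beta_k\tilde x_k)P-D)\xi$ with $w_k\xi_k(0)=1/K$. The sum $Z=\sum_kw_k\xi_k$ satisfies $Z(0)=1$, and $\dot Z\le n_jZ$ in slot $j$. Hence

$$w_{k_j}\xi_{k_j}(j)\le Z(j)\le e^{n_1+\dots+n_j}=e^{d_jT_1}/K .$$

After its slot, $\xi_{k_j}$ decays at rate $d_j$ for at least $T_1$ time units. So it ends the period at or below its initial value. The classes that never work only decay. The schedule is therefore sustainable.

As $c\to0$, (4) gives $g_k(x)\to b_0x$. By Proposition 4(b),

$$\liminf_{c\to0}U^{\rm dyn}\ge\frac{b_0}{L+T_1}\sum_{j=1}^L\frac{n_j}{\tau d_j}.$$

The right side tends to $Hb_0/\tau$ as $T_1\to\infty$. ∎

In this schedule the slowly recovering devices work first, while the network is cleanest. Faster devices work later, because they can shed a larger infection during the same pause.

## VII. Examples

The following examples are computed directly from the formulas above.

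*Two communities.* Consider two classes with a common recovery rate. Each serves the other class with probability $p\in(0,1]$ and its own class otherwise. The eigenvalues of $P$ are $1$ and $1-2p$. By Theorem 3, $U^{\rm dyn}=U^{\rm con}$ in every regular market if and only if $p\le1/2$. For classes of equal size, uniform matching lies exactly on this boundary.

*A ring.* Place five classes on a ring, with $P_{kk}=0.45$ and $P_{k,k\pm1}=0.275$. The least eigenvalue is $0.45-0.55\cos(\pi/5)>0$, so $P$ is assortative. However, $P$ has no factorization $FF^{\mathsf T}$ with $F\ge0$. Each column of such an $F$ would be supported on at most two classes. The off-diagonal sum of $P$ would then be at most its trace, whereas these numbers are $2.75$ and $2.25$. Theorem 2 thus covers networks that no cell model produces.

*Two recovery speeds.* Take uniform matching with $w=(1/2,1/2)$, $\delta=(1,10)$ and $\beta=(0.1,1)$. Both classes have $\tau=0.1$. Every convergent outcome therefore has long-run total effective participation at most $10$. With $T_1=20$, the schedule in Theorem 4 has mean participation

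$$\frac{(20-\ln2)/0.1+180}{22}\approx16.96 .$$

Longer periods approach the limit $H/\tau=19$ given by Theorem 1. These schedules need large bursts of work, so they pay off only when participation is cheap.

## VIII. Conclusions

We have determined when the "less is more" reduction of [1] remains optimal against dynamic rewards in a mean-field SIS network with class-dependent rewards. For an irreducible contact matrix, it does so in every regular market exactly when the matrix is assortative and the recovery rates are equal. For assortative matrices and regular markets, the worst-case loss from using constant rewards under unequal recovery rates is exactly the factor $H$.

Several questions remain open. We do not compute $U^{\rm dyn}$ for a given market outside the setting of Theorem 2(c), and we give no bound on the gain for non-assortative matrices. Finite populations, in which the infection can die out in finite time, need a separate analysis. So does an operator who must offer one reward to several classes.
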